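# An Explicit Series for the Value of Dynkin's Stopping Game without Order or Closedness

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yasuda expressed the value of Dynkin's stopping game for a Markov chain by a potential operator, assuming ordered rewards and closed look-ahead regions. We remove both assumptions and keep his one-sided integrability condition. An explicit randomization of the rewards converts the game in mixed strategies into an ordered game. The potential formula becomes the first term of an alternating series whose other terms are values of standard one-player stopping problems. We give a necessary and sufficient condition for convergence, and under it the sum is the game value. The condition holds whenever the infinity-step look-ahead regions of the ordered game are hit almost surely. The error is bounded in terms of the number of alternations between the two one-step regions, and the series is finite if this number is bounded. An example shows that Yasuda's $k$-step ($k\ge2$) and infinity-step formulas need the correction terms.

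**Keywords**—Dynkin's game, Look-ahead rule, Randomized stopping, Snell envelope, Markov potential theory.

## 1. INTRODUCTION AND SUMMARY

Consider a Markov chain $\{X_n;n\ge0\}$ with transition operator $P$ on a measurable space $S$, and real measurable functions $\varphi,\psi,\chi$ on $S$. In Dynkin's game [1,2], Player I chooses a time $\tau$ to maximize, and Player II a time $\sigma$ to minimize, the expectation of

$$R(\tau,\sigma)=\varphi(X_\tau)\mathbf 1_{\{\tau<\sigma\}}+\psi(X_\sigma)\mathbf 1_{\{\sigma<\tau\}}+\chi(X_\tau)\mathbf 1_{\{\tau=\sigma<\infty\}}.\tag{1.1}$$

Yasuda [3] treated a countable $S$ under the constraint $\tau\wedge\sigma<\infty$. Besides the integrability of $\sup_n\varphi^+(X_n)$ and $\sup_n\psi^-(X_n)$, he assumed the following.

- (a) $\varphi<\chi<\psi$.
- (b) The One-step Look Ahead (OLA) regions $B_1=\{P\varphi\le\varphi\}$ and $B_2=\{P\psi\ge\psi\}$ are closed, that is, the chain cannot leave either of them.
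- (c) $B_1\cup B_2$ is hit almost surely.
- (d) $\liminf_nE^x[\psi(X_n)]\le\varphi(x)$ on $B_1$, and $\limsup_nE^x[\varphi(X_n)]\ge\psi(x)$ on $B_2$.

He proved that the value is $\varphi$ on $B_1$, $\psi$ on $B_2$, and

$$v=\mathbb N_C[P_{B_1}\varphi+P_{B_2}\psi]\tag{1.2}$$

on the remaining set $C$. Here $P_Af=P(\mathbf 1_Af)$ and $\mathbb N_C=\sum_{n\ge0}(P_C)^n$. He deduced a decomposition of $v$ into two functions, and stated the same results for the $k$-Step Look Ahead ($k$-SLA) and infinity-SLA regions.

Other reductions of the game to one-player problems also use ordered rewards. Bismut [4] and Kobylanski, Quenez and Roger de Campagnolle [5] write the value as a difference of two coupled Snell envelopes. They require Mokobodzki's condition, namely that a difference of finite nonnegative supermartingales lies between the rewards. Martyr [6] relates the game to optimal switching. Le [7] computes the value of a finite discounted game by a sequence of one-player problems.

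Without an order, the players may have to randomize [8]. Rosenberg, Solan and Vieille [9] proved that a value exists when the suprema of all three absolute rewards are integrable. Christensen, Lindensjö and Neumann [10] characterized the discounted equilibria, and Domansky [11] solved the game for a special class of chains.

Our aim is to extend (1.2) to games satisfying neither (a) nor (b). We obtain

$$v(x)=\int_0^1\bigl(w_0+r_1-r_2+r_3-\cdots\bigr)(x,u)\,du,\tag{1.3}$$

where $w_0$ is the counterpart of (1.2) and each $r_k$ is the value of a standard stopping problem. Under the integrability condition above, the series converges exactly when Condition 3.1 holds. That condition is weaker than almost sure hitting and does not imply Mokobodzki's condition.

Section 2 removes the order by adding a uniform variable $u$ to the state. It also replaces (d) by a necessary and sufficient condition for the constrained game to have a value. Section 3 proves the main result, Theorem 3.3. Section 4 derives finite formulas and decompositions into two independent one-player problems. Section 5 recovers (1.2) and corrects its $k$-SLA and infinity-SLA versions.

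## 2. DYNKIN'S STOPPING GAME WITHOUT THE ORDER CONDITION

Throughout, "a.s." means almost surely for every starting point, and med denotes the median of three numbers. Put $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and

$$h_1(x)=E^x\Bigl[\sup_n\varphi^+(X_n)\Bigr],\qquad h_2(x)=E^x\Bigl[\sup_n\psi^-(X_n)\Bigr],$$

$$Z=\sup_n\varphi^+(X_n)+\sup_n\psi^-(X_n),\qquad h=h_1+h_2.$$

The following is our only standing assumption.

**ASSUMPTION 2.1.** *$h(x)<\infty$ for every $x\in S$.*

Call $f$ *dominated* if $|f|$ is at most a constant multiple of $h$. We have $h(X_n)\le E[Z\mid\mathcal F_n]$. Hence, for dominated $f$, the sequence $f(X_n)$ is a.s. bounded, and its values at stopping times are uniformly integrable.

Strategies of the two players are adapted sequences $p=(p_n)$ and $q=(q_n)$ of stopping probabilities. Put

$$\rho_n=1-(1-p_n)(1-q_n),\qquad \pi_n=\prod_{j<n}(1-\rho_j),$$

$$e_n=p_nq_n\chi(X_n)+p_n(1-q_n)\varphi(X_n)+(1-p_n)q_n\psi(X_n).$$

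The payoff is $\Gamma^x(p,q)=E^x\sum\pi_ne_n^+-E^x\sum\pi_ne_n^-$, defined when one of the two terms is finite. It equals $E^x[R(\tau,\sigma)]$ whenever that expectation exists. A strategy *guarantees* a bound if, against every opposing strategy, the payoff is defined and satisfies the bound. The game has *value* $v$ if, for every $\varepsilon>0$, Player I can guarantee $\Gamma^x\ge v(x)-\varepsilon$ and Player II can guarantee $\Gamma^x\le v(x)+\varepsilon$.

For the constrained game of [3], put $\underline v=\sup_p\inf_q\Gamma$ and $\overline v=\inf_q\sup_p\Gamma$. The inner player is restricted to replies for which $\pi_\infty=0$ almost surely and $\Gamma$ is defined.

The optimality equation is $v=Tv$, where

$$Tf(x)=F(x,Pf(x)),\qquad F(x,t)=\mathrm{VAL}\begin{pmatrix}\chi(x)&\varphi(x)\\ \psi(x)&t\end{pmatrix}.\tag{2.1}$$

Here VAL is the mixed value, Player I chooses the row, and the first row and column mean stopping.

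Write $\gamma=\varphi+\psi-\chi$ and $K=(\varphi-\chi)(\psi-\chi)$. For $x\in S$ and $0<u<1$, define

$$a(x,u)=\begin{cases}\min\{\varphi,\ \psi,\ \gamma-\sqrt{K/u}\}&\text{if }\chi<\varphi\wedge\psi,\\ \varphi\wedge\chi&\text{otherwise,}\end{cases}\tag{2.2}$$

$$b(x,u)=\begin{cases}\max\{\varphi,\ \psi,\ \gamma+\sqrt{K/u}\}&\text{if }\chi>\varphi\vee\psi,\\ \psi\vee\chi&\text{otherwise.}\end{cases}\tag{2.3}$$

Then $a\le\varphi$, $\psi\le b$ and $a\le b$. If $\varphi\le\chi\le\psi$, then $a=\varphi$ and $b=\psi$. The rewards $\varphi\wedge\chi$ and $\psi\vee\chi$ appear in Guo's study of pure equilibria [12]. The square-root terms account for the mixed strategies.

**LEMMA 2.1.** *For every $x\in S$ and every real $t$,*

$$F(x,t)=\int_0^1\operatorname{med}\bigl(a(x,u),\,t,\,b(x,u)\bigr)\,du.\tag{2.4}$$

*Moreover, $\int_0^1a\,du=\varphi\wedge\chi$ and $\int_0^1b\,du=\psi\vee\chi$.*

PROOF. If $\varphi\le\chi\le\psi$, the matrix has a pure saddle point with value $\operatorname{med}(\varphi,t,\psi)$. If $\psi\le\chi\le\varphi$, simultaneous stopping is a saddle point and $a=b=\chi$.

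Suppose $\chi<\mu:=\varphi\wedge\psi$, so that $a\le\mu$ and $b=\psi$. First let $t\ge\mu$. Player I secures $t\wedge\psi$ by continuing. Player II concedes at most $\psi$ by stopping. If $t<\psi$, then $\varphi=\mu\le t$, and he concedes at most $t$ by continuing. Both sides of (2.4) therefore equal $t\wedge\psi$.

Now let $t<\mu$. The stopping probabilities $(\psi-t)/(\gamma-t)$ for Player I and $(\varphi-t)/(\gamma-t)$ for Player II are equalizing, and they give $F=\chi+K/(\gamma-t)$. On the other hand,

$$\operatorname{Leb}\{u;\ a(x,u)\le z\}=K/(\gamma-z)^2,\qquad z<\mu.\tag{2.5}$$

Since $K/(\gamma-\mu)=\mu-\chi$, the right side of (2.4) is

$$\int_0^1(a\vee t)\,du=\mu-\int_t^\mu\frac{K\,dz}{(\gamma-z)^2}=\chi+\frac K{\gamma-t}.$$

The case $\chi>\varphi\vee\psi$ follows by exchanging the players. This replaces $(\varphi,\psi,\chi,t)$ by $(-\psi,-\varphi,-\chi,-t)$ and $(a,b)$ by $(-b,-a)$. The last assertion follows on letting $t\to\mp\infty$. ∎

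Let $U_0,U_1,\dots$ be independent uniform variables on $(0,1)$, independent of $X$. Then $Y_n=(X_n,U_n)$ is a Markov chain with operator

$$Qf(x,u)=\int P(x,dx')\int_0^1f(x',u')\,du'.$$

Under $E^x$ the variable $U_0$ is uniform, while $E^y$ fixes $Y_0=y$. Put

$$\Phi=\limsup_na(Y_n),\qquad\Psi=\liminf_nb(Y_n),\qquad\Theta=\operatorname{med}(\Phi,0,\Psi).$$

Let $\alpha(x,z)=\operatorname{Leb}\{u;a(x,u)>z\}$. The Borel–Cantelli lemmas, applied conditionally on $X$, give

$$\Phi=\sup\Bigl\{z;\ \sum_n\alpha(X_n,z)=\infty\Bigr\}\quad\text{a.s.,}\tag{2.6}$$

and similarly for $\Psi$. So $\Phi,\Psi,\Theta$ may be taken as shift-invariant functions of $X$ alone. Also $\Psi\wedge0\le\Theta\le\Phi\vee0$, whence $-\sup_n\psi^-(X_n)\le\Theta\le\sup_n\varphi^+(X_n)$.

**LEMMA 2.2.** *Let $f$ be a dominated solution of $f=Tf$ with $\limsup_nf(X_n)\le\Phi\vee0$ a.s. For each $\varepsilon>0$, a stationary strategy $p_n=p(X_n)$ guarantees $\Gamma^x\ge f(x)-\varepsilon$ for all $x$. It satisfies $\sum_np_n=\infty$ a.s. on $\{\limsup_nf(X_n)\le\Phi\}$.*

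PROOF. Put $z=f-\varepsilon$. Let $p^0$ be Player I's smallest optimal stopping probability in (2.1) with $t=Pf$. Where $\varphi\le z$, put $p=p^0$. Where $\varphi>z$, let $p$ be the largest number in $[0,1]$ with $p\chi+(1-p)\psi\ge z$. Then

$$p\chi+(1-p)\psi\ge z,\qquad p(\varphi+\varepsilon)+(1-p)Pf\ge f.\tag{2.7}$$

Indeed, where $\varphi>z$, the second inequality holds at $p^0$ and at $1$, and $p^0\le p\le1$.

We claim that

$$\alpha(x,z(x))\le\bigl(2+(\varphi-\psi)^+(x)/\varepsilon\bigr)\,p(x).\tag{2.8}$$

If $\varphi\le z$, the left side is zero. If $\varphi>z$ and $\chi\ge z$, then $p=1$. In the remaining case $\chi<z<\varphi$, and $f\le\chi\vee\psi$ forces $\psi-z\ge\varepsilon$. Then $p=(\psi-z)/(\psi-\chi)$ and $\gamma-z\ge\psi-\chi$. By (2.5),

$$\alpha=1-\Bigl(1-\frac{\psi-z}{\gamma-z}\Bigr)\Bigl(1-\frac{\varphi-z}{\gamma-z}\Bigr)\le\frac{2(\psi-z)+(\varphi-\psi)^+}{\psi-\chi},$$

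which proves (2.8).

On $\{\limsup f(X_n)\le\Phi\}$, the variable $\Phi$ is finite and $z(X_n)\le\Phi-\varepsilon/2$ eventually. Since $(\varphi-\psi)^+(X_n)\le Z$, (2.6) and (2.8) give $\sum p_n=\infty$ there. Off this event, $\limsup f(X_n)\le0$. Consequently, for any $q$, we have $\pi_nf^+(X_n)\to0$ a.s. and in mean.

Put $e_n'=q_nz(X_n)+(1-q_n)p_n\varphi(X_n)$. By (2.7),

$$e_n'\le e_n,\qquad e_n'+\varepsilon\rho_n+(1-\rho_n)Pf(X_n)\ge f(X_n).$$

Further, $(e_n')^+\le\text{const}\cdot\rho_nE[Z\mid\mathcal F_n]$ and $\sum\pi_n\rho_n\le1$, so $E^x\sum\pi_n(e_n')^+<\infty$. Multiplying by $\pi_n$, taking expectations and summing, we get

$$E^x\sum_{n<j}\pi_ne_n'\ \ge\ f(x)-\varepsilon-E^x[\pi_jf^+(X_j)].$$

Letting $j\to\infty$ shows that $E^x\sum\pi_n(e_n')^-<\infty$ and that $\Gamma^x(p,q)\ge f(x)-\varepsilon$. ∎

If $\varphi\le\chi\le\psi$, this strategy takes only the values 0 and 1. Randomization then leaves the value unchanged.

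**THEOREM 2.3.** *Under Assumption 2.1, the following hold.*

(1) *The game has a value $v$. It is the only dominated solution of $v=Tv$ such that a.s. all limit points of $v(X_n)$ lie in $[\Psi\wedge0,\Phi\vee0]$.*

(2) *The function $V=\operatorname{med}(a,Pv,b)$ satisfies*

$$V=\operatorname{med}(a,QV,b),\qquad v=\int_0^1V\,du,\qquad -h_2\le V\le h_1,\tag{2.9}$$

$$\Psi\wedge\Theta\le\liminf_nV(Y_n)\le\limsup_nV(Y_n)\le\Phi\vee\Theta\quad\text{a.s.}\tag{2.10}$$

(3) *We have $\underline v=\overline v$ on $S$ if and only if $\Phi\ge\Psi$ a.s. In that case both equal $v$.*

PROOF. Define

$$H_1(x)=E^x\Bigl[\Theta\vee\sup_na(Y_n)\Bigr],\qquad H_2(x)=E^x\Bigl[\Theta\wedge\inf_nb(Y_n)\Bigr].$$

Then $-h_2\le H_2\le H_1\le h_1$, $PH_1\le H_1$ and $PH_2\ge H_2$. By (2.4) and Jensen's inequality conditional on $U_0$,

$$TH_1\le\int_0^1(a\vee PH_1)\,du\le H_1.$$

Likewise $TH_2\ge H_2$. Since $T$ is monotone, $T^nH_1$ decreases to a function $v$ between $H_2$ and $H_1$. Dominated convergence gives $v=Tv$.

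For $n\ge j$, we have $H_1(X_n)\le E[\Theta\vee\sup_{i\ge j}a(Y_i)\mid\mathcal F_n]$. Let $n\to\infty$ and then $j\to\infty$. As $\Phi\vee\Theta$ is $\mathcal F_\infty$-measurable, we obtain the first of the inequalities

$$\limsup_nH_1(X_n)\le\Phi\vee\Theta,\qquad\liminf_nH_2(X_n)\ge\Psi\wedge\Theta.\tag{2.11}$$

The second is symmetric. Thus $v$ has the properties in (1). By Lemma 2.2 and its counterpart for Player II, any function with these properties is the value. This proves (1). Part (2) follows from (2.4), (2.11) and $b\wedge PH_2\le V\le a\vee PH_1$.

If $\Phi\ge\Psi$ a.s., then $\Psi\le\Theta\le\Phi$. By (2.11), each player's strategy from Lemma 2.2 stops a.s. by itself. It is therefore admissible against every strategy, and $\underline v=\overline v=v$.

For the converse, let $v^c$ be $c$ plus the value of the game with rewards $\varphi-c,\psi-c,\chi-c$. On terminating pairs, this change merely subtracts $c$ from the payoff. Hence $\overline v\le v^c\le\underline v$ for every real $c$. By (1), $v^c(X_n)\to c$ on $\{\Phi<c<\Psi\}$. If $\Phi<\Psi$ has positive probability from some starting point, so does $\{\Phi<c<c'<\Psi\}$ for some $c,c'$. Then $v^c<v^{c'}$ at some state, and $\overline v<\underline v$ there. ∎

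REMARK. The proof gives $-E^y\sup_nb^-(Y_n)\le V(y)\le E^y\sup_na^+(Y_n)$. Applying (1) to the chain $Y$ with $(\varphi,\psi,\chi)=(a,b,a)$ shows that $V$ is the value of this ordered game. Existence in (1) is due to Neveu [2] for ordered rewards, and to [9] under the stronger integrability mentioned in Section 1. The constrained game with ordered rewards was studied by Ohtsubo [13]. What we need below is (2).

## 3. EXTENSION OF THE POTENTIAL FORMULA TO A SERIES

We now work on $S\times(0,1)$, with stopping times of $Y$ that may be infinite. Disjoint measurable sets $B_1,B_2$ form a *valid pair* if $V=a$ on $B_1$ and $V=b$ on $B_2$.

Two valid pairs are available without knowing $V$. One is the empty pair. The other comes from the separate one-player problems

$$\overline a(y)=\sup_\tau E^y[a(Y_\tau)],\qquad\underline b(y)=\inf_\sigma E^y[b(Y_\sigma)],$$

with the convention $a(Y_\infty)=b(Y_\infty)=\Theta$. We call

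$$B_1^*=\{\overline a=a\},\qquad B_2^*=\{\underline b=b\}\setminus B_1^*$$

the *infinity-SLA regions*. They need not be closed.

**LEMMA 3.1.** *We have $\underline b\le V\le\overline a$. Hence $B_1^*,B_2^*$ is a valid pair.*

PROOF. Let $\tau$ be the hitting time of $\{V\le a+\varepsilon\}$. By (2.9), $V\le QV$ wherever $V>a$. So $V(Y_{n\wedge\tau})$ is a uniformly integrable submartingale. On $\{\tau=\infty\}$ its limit exceeds $\Phi$, and is therefore at most $\Theta$ by (2.10). Thus $V\le\overline a+\varepsilon$. The other inequality is symmetric, and validity follows from $a\le V\le b$. ∎

Fix any valid pair. Let $B=B_1\cup B_2$, let $C$ be its complement, and let $\nu$ be its hitting time. The first term of the series is

$$w_0(y)=E^y[V(Y_\nu);\nu<\infty]+E^y[\Theta;\nu=\infty].$$

Explicitly,

$$w_0(y)=\begin{cases}a(y),&y\in B_1,\\ \mathbb N_C[Q_{B_1}a+Q_{B_2}b](y)+E^y[\Theta;\nu=\infty],&y\in C,\\ b(y),&y\in B_2,\end{cases}\tag{3.1}$$

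where $\mathbb N_C$ is now formed from $Q$. Put $L=I-Q$. Then $Lw_0=0$ on $C$ and $-h_2\le w_0\le h_1$.

For $f$ with $f^+$ dominated, put

$$\mathcal Rf(y)=\sup_\tau E^y[f(Y_\tau);\tau<\nu].$$

We use the following standard properties of $r=\mathcal Rf$ [14, Chapter 2].

- It is the increasing limit of the finite-horizon values, so it is measurable.
- It vanishes on $B$, and $r=f\vee Qr\ge0$ on $C$.
- It is at most any nonnegative $g$ with $g\ge f$ and $Lg\ge0$ on $C$.
- For every $n$,

$$E^y[r(Y_n);n<\nu]=\sup_{\tau\ge n}E^y[f(Y_\tau);\tau<\nu].\tag{3.2}$$

Define successively

$$\begin{aligned}r_k&=\mathcal R(a-w_{k-1}),&w_k&=w_{k-1}+r_k,&&k\text{ odd},\\ r_k&=\mathcal R(w_{k-1}-b),&w_k&=w_{k-1}-r_k,&&k\text{ even}.\end{aligned}\tag{3.3}$$

For the empty pair, $w_1=\overline a$. This shows that $\overline a$, and symmetrically $\underline b$, is measurable.

For $k\ge1$, let $A_k=\{w_k=a\}$ if $k$ is odd and $A_k=\{w_k=b\}$ if $k$ is even. Put $s_0=0$ and $s_k=r_k+r_{k-2}+\cdots$, the last term being $r_1$ or $r_2$. Thus

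$$w_k=w_0+(-1)^{k-1}(s_k-s_{k-1}).\tag{3.4}$$

**LEMMA 3.2.** *For $k\ge1$, the following hold.*

(1) *$w_k\ge a$ for odd $k$, and $w_k\le b$ for even $k$.*

(2) *$r_1\le h$ and $h\ge r_2\ge r_3\ge\cdots\ge0$.*

(3) *$Ls_k\ge0$ on $C$, and $Lr_k=Ls_k=0$ on $C\setminus A_k$.*

PROOF. Part (1) follows from $\mathcal Rf\ge f$ on $C$ and $w_k=V$ on $B$.

Minimality gives $r_1\le h_1-w_0\le h$. Hence $w_1\le h_1$ and $w_1-b\le h$, so $r_2\le h$. For even $k$, part (1) gives

$$a-w_k=a-w_{k-1}+r_k\le r_k,$$

so $r_{k+1}\le r_k$ by minimality. Odd $k\ge3$ is symmetric. This proves (2).

By (2), $w_1,w_3,\dots$ decrease and $w_2,w_4,\dots$ increase. Together with (1), this gives $A_k\subset A_{k+2}$. On $C\setminus A_k$, the function $r_k$ strictly exceeds its reward, so $Lr_k=0$. Summing proves (3). ∎

**CONDITION 3.1.** *$\Phi\le\Psi$ a.s. on $\{\nu=\infty\}$.*

To measure the error, we use the strict OLA regions

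$$O_1=\{a>Qa\}=\{a>P(\varphi\wedge\chi)\},\qquad O_2=\{b<Qb\}=\{b<P(\psi\vee\chi)\}.$$

Let $M$ be the supremum of the $j\ge0$ for which there are times $n_1<\dots<n_j<\nu$ at which $Y$ lies alternately in $O_1$ and $O_2$, beginning with either set.

**THEOREM 3.3.** *Under Assumption 2.1, the following hold for every valid pair.*

(1) *The series $w_0+\sum_{k\ge1}(-1)^{k-1}r_k$ converges at every point if and only if Condition 3.1 holds.*

(2) *In that case its sum is $V$, and the game value is*

$$v(x)=\int_0^1\Bigl[w_0+\sum_{k\ge1}(-1)^{k-1}r_k\Bigr](x,u)\,du.\tag{3.5}$$

*Moreover, $w_2\le w_4\le\dots\le V\le\dots\le w_3\le w_1$, and*

$$|V(y)-w_k(y)|\le r_{k+1}(y)\le E^y[Z;M\ge k],\qquad k\ge1.\tag{3.6}$$

(3) *Condition 3.1 holds if $M<\infty$ a.s., and in particular if $\nu<\infty$ a.s.*

PROOF. *Step 1: necessity.* The process $w_0(Y_{n\wedge\nu})$ is a uniformly integrable martingale, and each $r_k(Y_{n\wedge\nu})$ is a nonnegative supermartingale. So every $w_k(Y_n)$ converges on $\{\nu=\infty\}$. By Lemma 3.2(1), the limit is at least $\Phi$ for odd $k$ and at most $\Psi$ for even $k\ge2$. Fatou's lemma gives

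$$r_k(y)\ge E^y[(\Phi-\Psi)^+;\nu=\infty],\qquad k\ge2.$$

Convergence of the series therefore implies Condition 3.1. We assume this condition in Steps 2–5.

*Step 2: a maximum principle.* Call a dominated $g$ *negligible* if $g=0$ on $B$ and $g(Y_n)\to0$ a.s. on $\{\nu=\infty\}$. Let $g$ be negligible with $Lg\le0$ on $C\setminus A$, and let $\theta$ be the hitting time of $A$. Optional sampling gives

$$g(y)\le E^y[g(Y_\theta);\theta<\nu],\tag{3.7}$$

with equality if $Lg=0$ on $C\setminus A$. Taking $A=\{g\le0\}$ shows that a negligible $g$ with $Lg\le0$ on $\{g>0\}$ is nonpositive.

If $f^+$ is dominated and $f^+(Y_n)\to0$ a.s. on $\{\nu=\infty\}$, then $\mathcal Rf$ is negligible. Indeed, the right side of (3.2) tends to zero by uniform integrability. The nonnegative supermartingale $\mathcal Rf(Y_{n\wedge\nu})$ thus tends to zero in mean, and hence a.s.

On $\{\nu=\infty\}$ we have $\Phi\le\Theta\le\Psi$. There $V(Y_n)\to\Theta$ by (2.10), and $w_0(Y_n)\to\Theta$ by martingale convergence. It follows by induction from (3.3) that all $r_k$ and all $V-w_k$ are negligible.

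*Step 3: the partial sums enclose $V$.* By (2.9),

$$LV\le0\ \text{ on }\{V>a\},\qquad LV\ge0\ \text{ on }\{V<b\}.\tag{3.8}$$

Where $V>w_1$, we have $V>a$ and hence $LV\le0\le Lw_1$. Step 2 gives $V\le w_1$.

Suppose that $k$ is odd and $w_k\ge V$. Consider a point where $w_{k+1}>V$. It lies in $C$ and satisfies $V<b$, so $LV\ge0$ there.

- If the point is outside $A_k$, then (3.4) and Lemma 3.2(3) give $Lw_k\le0\le LV$.
- If it is in $A_k$, then $w_k=V$ there, and $Qw_k\ge QV$ gives $Lw_k\le LV$.

In both cases $Lw_{k+1}=Lw_k-Lr_{k+1}\le LV$. Step 2 yields $w_{k+1}\le V$. With the inequalities reversed, the same argument leads from $w_k\le V$ for even $k$ to $w_{k+1}\ge V$. This proves the enclosure, and with it the first inequality of (3.6).

*Step 4: the support of $Lr_k$.* Let

$$D_1=\{a>QV\},\qquad D_2=\{b<QV\}.$$

Since $a\le V\le b$, these sets are disjoint and $D_i\subset O_i$.

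Let $k$ be odd, and consider a point of $C$ where $Lr_k>0$. It lies in $A_k$, and $r_k>0$ there. Hence $w_{k-1}<a\le b$, which gives $Ls_{k-1}=0$ at this point. By (3.4), $Lw_k>0$, and so

$$a=w_k>Qw_k\ge QV.$$

Thus $Lr_k=0$ on $C\setminus D_1$ for odd $k$. Symmetrically, $Lr_k=0$ on $C\setminus D_2$ for even $k$.

*Step 5: convergence and the error bound.* Fix $k\ge1$. Let $\theta_1,\dots,\theta_k$ be the successive hitting times of $D_1$ and $D_2$ in alternation, arranged so that the last set is $D_2$. They increase strictly as long as they are finite. Use the equality case of (3.7), the strong Markov property, and $r_{j+1}\le r_j$ for $j\ge2$. This gives

$$r_{k+1}(y)=E^y[r_{k+1}(Y_{\theta_1});\theta_1<\nu]\le\dots\le E^y[r_2(Y_{\theta_k});\theta_k<\nu].\tag{3.9}$$

Since $\theta_k\ge k-1$ and $r_2$ is negligible, the right side tends to zero. Hence $w_k\to V$, and (3.5) follows from (2.9).

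As $r_2\le h$, the right side of (3.9) is at most $E^y[Z;\theta_k<\nu]\le E^y[Z;M\ge k]$. This proves (3.6). Applying (3.7) once to $r_1\le h$ also gives

$$r_1(y)\le E^y[Z;M\ge1].\tag{3.10}$$

*Step 6: proof of (3).* Outside $D_1$, we have $V\le QV$. For each $j$, the process $V(Y_n)$, $n\ge j$, stopped on its next visit to $D_1$, is therefore a uniformly integrable submartingale. So $V(Y_n)$ converges a.s. on the event that $D_1$ is visited finitely often. The same holds for $D_2$. On $\{\nu=\infty,M<\infty\}$ one of these events occurs, and then $\Phi\le\lim V(Y_n)\le\Psi$. Finally, $M\le\nu$. ∎

## 4. GAME VALUE AS A SUM OF ONE-PLAYER VALUES

We keep an arbitrary valid pair. The first corollary does not assume Condition 3.1.

**COROLLARY 4.1.** *Under Assumption 2.1, the following hold.*

(1) *$V=w_0$ everywhere if and only if $a\le w_0\le b$ everywhere. This is the case when $M=0$ a.s.*

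(2) *If $M\le m$ a.s., then $V=w_{m+1}$.*

(3) *If $M\le1$ a.s., then*

$$V=w_0+\mathcal R(a-w_0)-\mathcal R(w_0-b).\tag{4.1}$$

*For the empty pair, this reads $V(y)=\overline a(y)+\underline b(y)-E^y[\Theta]$.*

PROOF. If $a\le w_0\le b$, all $r_k$ vanish. The series converges, so $V=w_0$ by Theorem 3.3. The converse follows from $a\le V\le b$. The case $M=0$ and part (2) follow from Theorem 3.3(3), (3.6) and (3.10).

In (3), we have $V=w_0+r_1-r_2$ and $r_2=\mathcal R(w_0+r_1-b)\ge\mathcal R(w_0-b)$. Let $\theta$ be the hitting time of $C\cap\{Lr_2>0\}$, a subset of $D_2\cap A_2$. By (3.7),

$$r_2(y)=E^y[(w_0+r_1-b)(Y_\theta);\theta<\nu].$$

Since $M\le1$, the chain cannot visit $D_1$ between $\theta$ and $\nu$. By Step 4 and (3.7), $r_1(Y_\theta)=0$ a.s. on $\{\theta<\nu\}$. Hence $r_2\le\mathcal R(w_0-b)$. ∎

Thus two independent standard problems solve any game with $M\le1$, even when mixed strategies are needed.

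EXAMPLE 4.1. Take one state with $\varphi=\psi=1$ and $\chi=0$. At each step the chain moves with probability $1/2$ to an absorbing state with zero rewards. The optimality equation is $v=1/(2-v/2)$, so $v=2-\sqrt2$, and both players randomize. For the empty pair, $O_2=\emptyset$ and $\underline b=\Theta=0$. By (4.1), $v$ is also the optimal reward of a single seller who receives independent offers $2-U_n^{-1/2}$ with discount factor $1/2$.

EXAMPLE 4.2. Both (3.6) and the number $m+1$ are sharp for this series. Let the chain move from $n\ge1$ to $n-1$, with all three rewards equal to $(-1)^n$. Let $0$ be absorbing with zero rewards. Then $v(n)=(-1)^n$ for $n\ge1$. For the empty pair, $M=n$ from state $n$, and induction gives

$$w_k(n)=(-1)^n\ \ (1\le n<k),\qquad w_k(k)=0,\qquad w_k(n)=(-1)^{k-1}\ \ (n>k).$$

So $w_m(m)\ne v(m)$, and all three members of (3.6) equal 2 at $n=k+2$.

For general $M$, the two independent problems involve repeated stopping. Put $f_i=a-w_0$ for odd $i$ and $f_i=w_0-b$ for even $i$. Taking extrema over stopping times $\tau_1\le\dots\le\tau_k$, define

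$$I_k(y)=\sup E^y\sum_{i=1}^kf_i(Y_{\tau_i})\mathbf 1_{\{\tau_i<\nu\}},\qquad J_k(y)=\inf E^y\sum_{i=1}^k(-f_{i+1})(Y_{\tau_i})\mathbf 1_{\{\tau_i<\nu\}}.$$

The expectations exist because $f_i\le h$. Let $I_\infty$ and $J_\infty$ be the monotone limits.

**COROLLARY 4.2.** *Under Assumption 2.1 and Condition 3.1,*

$$V=w_0+\lim_{j\to\infty}(I_{2j-1}+J_{2j}).\tag{4.2}$$

*At each $y$ with $E^y[ZM]<\infty$, both $I_\infty$ and $J_\infty$ are finite, and $V=w_0+I_\infty+J_\infty$.*

PROOF. By (3.4) and Lemma 3.2(1), $s_k\ge f_k+s_{k-1}$, with equality on $A_k$. Each $s_k(Y_{n\wedge\nu})$ is a nonnegative supermartingale. Hence

$$s_k(y)\ge E^y[(f_k+s_{k-1})(Y_{\tau_1});\tau_1<\nu]\ge\dots\ge E^y\sum_{i=1}^kf_{k+1-i}(Y_{\tau_i})\mathbf 1_{\{\tau_i<\nu\}}.$$

Let $\tau_0=0$, and let $\tau_i$ be the first visit to $A_{k+1-i}$ at or after $\tau_{i-1}$. For these times, equality holds throughout by Lemma 3.2(3) and (3.7). So $s_k=I_k$ for odd $k$ and $s_k=-J_k$ for even $k$. Now (4.2) follows from (3.4) and Theorem 3.3. Finally, (3.6) gives $\sum_kr_k\le h+E^y[ZM]$. ∎

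This should be compared with [4,5]. The $s_k$ are the iterates of Bismut's scheme for the rewards $a-w_0$ and $b-w_0$, and (3.3) is that scheme written in increments. In [4,5], the value is identified when the two sequences of iterates have finite limits. Formula (4.2) covers unordered rewards, and it remains valid when both limits are infinite.

EXAMPLE 4.3. From $n\ge1$, let the chain move to $n+1$ with probability $n/(n+1)$, and otherwise to $\Delta$. Afterwards it alternates between $\Delta$ and $\Delta'$. Let $\chi=(\varphi+\psi)/2$, with the following rewards.

| state | even $n$ | odd $n$ | $\Delta$ | $\Delta'$ |
|---|---|---|---|---|
| $(\varphi,\psi)$ | $(1,2)$ | $(-2,-1)$ | $(3,4)$ | $(-4,-3)$ |

Omitting $u$, we have $B_1^*=\{\Delta\}$, $B_2^*=\{\Delta'\}$ and $Z=6$. From state 1, the event $\{\nu\ge k\}$ has probability $1/k$. Thus $|v(1)-w_k(1)|\le6/k$.

However, every $f$ between $\varphi$ and $\psi$ satisfies $|f(n)-Pf(n)|\ge(2n-6)/(n+1)$. State $n$ is visited with probability $1/n$, so $\mathbb N_C|f-Pf|(1)=\infty$. If $f-w_0=g_1-g_2$ with $g_i$ finite, nonnegative and superharmonic on $C$, this potential would be at most $g_1(1)+g_2(1)$. Hence Mokobodzki's condition fails even for the chain stopped at $\nu$.

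When Condition 3.1 fails, the series diverges at some point. A decomposition still holds as a limit under discounting.

**COROLLARY 4.3.** *Under Assumption 2.1 alone, let $0<\beta<1$. At each step, send the chain with probability $1-\beta$ to an absorbing state with zero rewards. Let $I^\beta_\infty$ and $J^\beta_\infty$ correspond to this chain and the empty pair. Then both are finite, and*

$$v(x)=\lim_{\beta\uparrow1}\int_0^1(I^\beta_\infty+J^\beta_\infty)(x,u)\,du.$$

PROOF. For the killed chain, $\Theta=w_0=0$. Its $M$ is at most a geometric lifetime independent of $X$, so $E^y[ZM]\le h/(1-\beta)$. By Corollary 4.2, the integral is its game value $v_\beta$. This solves $v_\beta=T_\beta v_\beta$, where $T_\beta f=F(\cdot,\beta Pf)$.

The proof of Theorem 2.3 gives $v_\beta\le G$, where $G(x)=E^x[\sup_na^+(Y_n)]$. Hence $v_\beta\le T_\beta^nG$, and dominated convergence gives $\limsup_{\beta\uparrow1}v_\beta\le T^nG$. Repeat the construction in that proof with $0$ in place of $\Theta$. By the uniqueness in Theorem 2.3(1), it shows that $T^nG\downarrow v$. The lower bound is symmetric. ∎

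Convergence of the discounted values was proved in [9] under the integrability assumed there.

## 5. GAME VALUE UNDER THE OLA, $k$-SLA AND INFINITY RULES

We return to the setting of [3], where $a=\varphi$, $b=\psi$ and $u$ plays no role. Put $d_0=\tilde d_0=0$ and

$$d_k=P\varphi-\varphi+P(d_{k-1}^+),\qquad\tilde d_k=P\psi-\psi-P(\tilde d_{k-1}^-).$$

The $k$-SLA regions of [3] are $B_1^k=\{d_k\le0\}$ and $B_2^k=\{\tilde d_k\ge0\}$. They decrease with $k$, and we write $B_i^\infty$ for their intersections.

**THEOREM 5.1.** *Let $1\le k\le\infty$. Suppose that Assumption 2.1 and (a) hold, and that $B_1^k,B_2^k$ satisfy (b), (c) and (d) in place of $B_1,B_2$. Then they form a valid pair, and the constrained game has the value (3.5). Formula (1.2) holds for these regions if and only if its right side lies between $\varphi$ and $\psi$ on $C$. For $k=1$, it always does.*

PROOF. On $B_1^k$, (d) and Fatou's lemma give $\varphi(x)\ge E^x[\Psi]\ge-h_2(x)$. This set is closed, and $P\varphi\le\varphi$ on it. Started there, $\varphi(X_n)$ is therefore a uniformly integrable supermartingale, with limit $\Phi$. Letting $n\to\infty$ in $\varphi(X_n)\ge E[\Psi\mid\mathcal F_n]$ gives $\Phi\ge\Psi$, and so $\Theta\le\Phi$.

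Optional sampling now yields $\overline a=\varphi$ on $B_1^k$. Symmetrically, $\underline b=\psi$ on $B_2^k$, and $\Phi\ge\Psi$ a.s. from there. By Lemma 3.1, $V=\varphi$ on $B_1^k$ and $V=\psi$ on $B_2^k$. The sets are disjoint by (a), so they form a valid pair.

By (c), $\Phi\ge\Psi$ a.s. from every state, and Condition 3.1 holds. Theorems 2.3(3) and 3.3 give the value. The right side of (1.2) is $w_0$, so the equivalence is Corollary 4.1(1). For $k=1$, we have $O_i\subset B_i^1$ and hence $M=0$. ∎

Since $w_0$ is the payoff of the two hitting times, the case $k=1$ recovers Theorems 2.2 and 2.3 of [3]. Theorems 4.1 and 4.2 of [3] assert (1.2) for $2\le k\le\infty$ without the extra inequality. It cannot be omitted.

EXAMPLE 5.1. Let the chain move from $n$ to $n+1$ on $\{0,1,\dots\}$. Put $\chi=(\varphi+\psi)/2$ and

$$\varphi(0)=1,\quad\psi(0)=2,\qquad\varphi(n)=4-\frac5n,\quad\psi(n)=4-\frac4n\quad(n\ge1).$$

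Then $d_1(n)>0$ for $n\ge1$, and $d_2(0)=-2+5/2>0$. Also $\tilde d_k(n)>0$ for $n\ge1$, and $\tilde d_k(0)=-2$. For $2\le k\le\infty$, we therefore have $B_1^k=\emptyset$ and $B_2^k=\{1,2,\dots\}$. All the assumptions of [3] hold, since one region is allowed to be empty.

Formula (1.2) gives $\psi(1)=0$ at state $0$, although Player I obtains at least 1 by stopping at once. In the series, $w_0(0)=0$, $r_1(0)=1$, and all later terms vanish. This gives the correct value $v(0)=1$.

## REFERENCES

1. E.B. Dynkin, Game variant of a problem on optimal stopping, *Soviet Math. Dokl.* **10**, 270–274 (1969).
2. J. Neveu, *Martingales à Temps Discret*, Masson, Paris, (1972).
3. M. Yasuda, Explicit optimal value for Dynkin's stopping game, *Mathl. Comput. Modelling* **22** (10–12), 313–324 (1995).
4. J.M. Bismut, Sur un problème de Dynkin, *Z. Wahrsch. Verw. Gebiete* **39**, 31–53 (1977).
5. M. Kobylanski, M.-C. Quenez and M. Roger de Campagnolle, Dynkin games in a general framework, arXiv:1202.1930, (2012).
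6. R. Martyr, Solving finite time horizon Dynkin games by optimal switching, arXiv:1411.4438, (2014).
7. N.-T. Le, A forward algorithm for a class of Markov zero-sum stopping games, arXiv:2602.01944, (2026).
8. M. Yasuda, On a randomized strategy in Neveu's stopping problem, *Stoch. Proc. Appl.* **21**, 159–166 (1985).
9. D. Rosenberg, E. Solan and N. Vieille, Stopping games with randomized strategies, *Probab. Theory Related Fields* **119**, 433–451 (2001).
10. S. Christensen, K. Lindensjö and B.A. Neumann, Markovian randomized equilibria for general Markovian Dynkin games in discrete time, arXiv:2307.13413, (2023).
11. V.C. Domansky, Randomized optimal stopping times for a class of stopping games, *Teor. Veroyatnost. i Primenen.* **46**, 770–779 (2001).
12. I. Guo, On Dynkin games with unordered payoff processes, arXiv:2008.06882, (2020).
13. Y. Ohtsubo, Neveu's martingale conditions and closedness in Dynkin stopping problem with a finite constraint, *Stoch. Proc. Appl.* **22**, 333–342 (1986).
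14. A.N. Shiryaev, *Optimal Stopping Rules*, Springer-Verlag, New York, (1978).
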